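# On the Barriers Between Balanced Minima of Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A variational autoencoder (VAE) with an affine decoder has combinatorially many disconnected global minima. Each is balanced: as the decoder variance $\gamma$ vanishes, it reconstructs the data with the fewest possible active latent dimensions. We ask how far the energy must rise along a path from one such solution to another. For the affine model we give the exact answer for every pair of minima. The largest barrier is of order $1/\gamma$ without a spare latent dimension and of order $\log(1/\gamma)$ with one. We then allow nonlinear networks and curved data. Given a spare dimension, a single ReLU in the decoder lowers the barrier to $\log\log(1/\gamma)$. We prove that no networks with bounded Lipschitz constants and bounded posterior variances improve this order, whatever their depth or width. Without the Lipschitz bound, and apart from the lowest dimensions, the barriers tend to zero.

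## 1. Introduction

Let data $x\in\mathbb R^d$ follow a measure $\mu_{gt}$ with $r$-dimensional structure. A Gaussian VAE (Kingma & Welling, 2014; Rezende et al., 2014) with $\kappa\ge r$ latent dimensions is a triple $M=(g,s,f)$. It encodes $x$ as $z=g(x)+s(x)\odot\varepsilon$, with $\varepsilon\sim\mathcal N(0,I_\kappa)$, and decodes $z$ as $\mathcal N(f(z),\gamma I)$. Write $D(x)=\mathbb E_\varepsilon\|x-f(z)\|^2$. Twice the negative evidence lower bound is, up to a constant,

$$\mathcal L(M)=\int\Big\{\frac{D(x)}{\gamma}+d\log\gamma+\sum_{j=1}^{\kappa}\big(s_j^2-\log s_j^2\big)+\|g\|^2\Big\}\,\mu_{gt}(dx).\tag{1}$$

Anonymous (n.d.) calls a solution *balanced* if it reconstructs the data almost perfectly using a minimal number of active dimensions. That paper shows that all local minima of the affine model are global, and that for $r$-dimensional affine data they become balanced as $\gamma\to0$. It also counts $\kappa!/(\kappa-r)!$ minima that are disconnected, meaning that every path between two of them goes uphill somewhere.

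We ask how far uphill. Fix $\gamma$ and a class of models. A *path* is a family $M_t$ in the class whose three functions are jointly continuous in $t$ and their argument. The *barrier* between two models of equal energy is

$$B(M,M')=\inf_{\text{paths from }M\text{ to }M'}\ \sup_t\ \mathcal L(M_t)-\mathcal L(M).\tag{2}$$

Suppose two balanced solutions differ in their set of active dimensions, or in its orientation. As $\gamma\to0$, their barrier behaves as follows.

| Model class | $\kappa=r$ | $\kappa>r$ |
|---|---|---|
| Affine | $\Theta(1/\gamma)$ | $\log(1/\gamma)+O(1)$ |
| Lipschitz | $\Theta(1/\gamma)$ | $\Theta(\log\log(1/\gamma))$ |
| Continuous, with $r\ge2$, $\kappa\ge3$ | $O(\sqrt{\gamma\log(1/\gamma)})$ | $O(\sqrt{\gamma\log(1/\gamma)})$ |

Section 2 relates the question to earlier work. Section 3 computes every affine barrier exactly. Section 4 gives matching upper and lower bounds for Lipschitz networks, and Section 5 removes the Lipschitz bound. All proofs are in the supplementary material after the references.

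## 2. What Disconnection Leaves Open

The minima of the affine VAE are well understood through probabilistic PCA (Tipping & Bishop, 1999; Dai et al., 2018; Lucas et al., 2019; Wang & Ziyin, 2022). For nonlinear models on manifold data, the optimal energy is $(d-r)\log\gamma$ to leading order (Dai & Wipf, 2019; Zheng et al., 2022). To our knowledge, none of this work determines the height of a barrier.

Supervised networks suggest that barriers should disappear once there is spare capacity. Their minima are often joined by nearly flat paths (Garipov et al., 2018; Draxler et al., 2018; Kuditipudi et al., 2019). Two neurons can be exchanged by first making them equal (Brea et al., 2019), and one extra neuron can connect all permuted minima at no cost (Şimşek et al., 2021).

A VAE behaves differently because an unused latent dimension carries unit noise. Before the decoder can read that dimension, the noise must be reduced, and the KL term charges for the reduction. Lu et al. (2025) use this mechanism to argue that VAEs favor one active set shared by all inputs, and prove this in special cases. Our nonlinear lower bound rests on a rigidity statement of that kind, which we prove for all Lipschitz networks on a connected patch of data.

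## 3. Exact Barriers Between All Minima of the Affine Model

Let $f(z)=W_xz+b_x$, let $g$ be affine, and let $s$ be independent of $x$. Center the data, and assume that their covariance $\Sigma$ has eigenvalues

$$\lambda_1>\dots>\lambda_r>\gamma\ge\lambda_{r+1}\ge\cdots,\qquad 1\le r\le\kappa,$$

with $\lambda_l=0$ for $l>d$. Thus the data may be noisy. Let $u_l$ be the eigenvectors, $U=[u_1,\dots,u_r]$, and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$.

A *pattern* is an $r\times\kappa$ matrix $P$ whose rows $p_1,\dots,p_r$ are signed standard basis vectors in distinct coordinates. The global minima $A_P$ are indexed by patterns. The minimum $A_P$ has $W_x=U(\Lambda-\gamma I)^{1/2}P$. Its posterior variance is $\gamma/\lambda_i$ in the coordinate used by $p_i$, and $1$ in unused coordinates. Counting signs, there are $2^r\kappa!/(\kappa-r)!$ minima.

Define

$$\omega_i(P)=p_1\wedge\dots\wedge p_i .$$

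This records which latent coordinates carry the top $i$ principal directions, together with the sign of the corresponding $i\times i$ determinant. Put $\alpha_l=\sqrt{\lambda_l/\gamma}$ and

$$c_l(s)=\min_{m\ge1}\{\alpha_l^2/m+s^2m\}-2\log s,\qquad c_l^*=\min_{s>0}c_l(s).$$

For $i\le r$, let

$$\beta_i=\begin{cases}\min_{s>0}\,[c_i(s)+c_{i+1}(s)]-c_i^*-c_{i+1}^*, & i<\kappa,\\[2pt] \lambda_r/\gamma-1-\log(\lambda_r/\gamma), & i=r=\kappa.\end{cases}$$

**Theorem 1** *In the affine model, for any two distinct patterns,*

$$B(A_P,A_{P'})=\max\{\beta_i:\ \omega_i(P)\neq\omega_i(P')\}.$$

For $i<r$, the minimization gives

$$\beta_i=4\log\cosh\Big(\tfrac14\log\frac{\lambda_i}{\lambda_{i+1}}\Big),\tag{3}$$

which does not depend on $\gamma$. If $\Sigma$ has rank $r<\kappa$, then

$$\beta_r=\log(\lambda_r/\gamma)+1-4\log2+O(\gamma).\tag{4}$$

For rank-$r$ data and small $\gamma$, the minima therefore form $2\binom{\kappa}{r}$ groups, indexed by $\omega_r$. Barriers stay bounded within a group and diverge between groups.

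For example, an eigenvalue ratio of $2$ gives $\beta_i\approx0.06$. When $\lambda_r/\gamma=10^4$, we have $\beta_r\approx9990$ without a spare dimension and $\beta_r\approx7.4$ with one. Further spare dimensions change nothing.

## 4. Lipschitz Networks and an Iterated Logarithm as a Necessary Cost

We now allow the data to be curved. Let $x=\psi(\xi)$, where $\xi$ has a bounded density whose support is a compact convex set $K\subset\mathbb R^r$ with $0$ in its interior. Assume that $\psi:\mathbb R^r\to\mathbb R^d$ is Lipschitz, and bi-Lipschitz on $K$. We regard $g$, $s$ and $D$ as functions of $\xi$.

Let $\mathcal F_L$ consist of all models in which $g$ and $f$ are $L$-Lipschitz and $s:K\to(0,L]^\kappa$ is continuous. The architecture is unrestricted, and different inputs may use different latent dimensions.

Each pattern gives a balanced *reference model* $M_P$, with

$$g(\xi)=P^\top\xi,\qquad f(z)=\psi(Pz).$$

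It has $s_j=\sqrt\gamma$ in the coordinates used by $P$ and $s_j=1$ elsewhere. Its energy is $(d-r)\log\gamma+O(1)$, which is optimal in $\mathcal F_L$ up to the $O(1)$ term by Lemma 2 in the supplement.

Set $b(\gamma)=\log\log(1/\gamma)$ if $\kappa>r$, and $b(\gamma)=1/\gamma$ if $\kappa=r$. For $S=\{j_1<\dots<j_r\}$, write $e_S=e_{j_1}\wedge\dots\wedge e_{j_r}$.

**Theorem 2** *For every sufficiently large $L$ there are $c,\gamma_0>0$ such that, for $\gamma<\gamma_0$, every $M\in\mathcal F_L$ satisfying*

$$\mathcal L(M)\le(d-r)\log\gamma+c\,b(\gamma)\tag{5}$$

*can be given a label in $\{\pm e_S:|S|=r\}$ with the following properties.*

1. *The label is constant along every path in $\mathcal F_L$ that satisfies (5).*
2. *A signed permutation of the latent coordinates acts on the label as it does on $\pm e_S$.*
3. *The label of $M_P$ is $\omega_r(P)$.*

In particular, every model within $O(1)$ of the optimum has $2\binom\kappa r$ signed-permutation copies that are pairwise separated by barriers of order at least $b(\gamma)$. When $\kappa=r$, the obstruction is a topological degree, an idea related to the training obstructions of Esmaeili et al. (2023). When $\kappa>r$, topology does not prevent the change, and the barrier comes from Gaussian tails.

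The next theorem shows that these orders are sharp.

**Theorem 3** *Let $L$ be sufficiently large. In $\mathcal F_L$, we have $B(M_P,M_{P'})=0$ if $\omega_r(P)=\omega_r(P')$. Otherwise, as $\gamma\to0$,*

$$B(M_P,M_{P'})=\Theta(b(\gamma)).$$

*If $\kappa>r$, there is a path of height at most $\log\log(1/\gamma)+O(1)$ along which the decoder is $\psi$ applied to an affine map plus one ReLU unit.*

When $\psi(\xi)=U\Lambda^{1/2}\xi$, with $\xi$ centered and white, the orders in Theorem 3 also apply to affine minima with different $\omega_r$. The weights of $A_P$ and $M_P$ differ by $O(\gamma)$ and their variances by bounded factors, so the energy changes by $O(1)$ along the segment between them. The decoder in Theorem 3 is then the smallest instance of the affine skip architecture recommended by Anonymous (n.d.).

The iterated logarithm has a simple source. An affine decoder transfers a signal by averaging two latent coordinates, so both need variance $O(\gamma)$. A decoder that takes their maximum needs only one of them to be accurate. The other must merely stay below it with probability $1-O(\gamma)$, and a variance of order $1/\log(1/\gamma)$ is enough for that.

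## 5. Vanishing Barriers with Unbounded Network Gradients

The Lipschitz bound in Theorem 2 cannot be dropped.

**Theorem 4** *In the setting of Section 4, let $r\ge2$ and $\kappa\ge3$, and allow all continuous $g$, $s$ and $f$. Then for all patterns,*

$$B(M_P,M_{P'})=O\big(\sqrt{\gamma\log(1/\gamma)}\big).$$

*When $\psi$ is linear, the same bound holds between the affine minima.*

The path uses one active coordinate as a switch. Inputs on either side of a moving threshold use different patterns, and a narrow gap in the latent space tells the decoder which pattern applies.

## 6. Discussion

Anonymous (n.d.) argues that balanced solutions require unbounded gradients in the energy. Our results show that the separation between these solutions depends on the gradients of the networks. A uniform bound forces diverging barriers, whereas arbitrarily steep networks can make them vanish.

The results concern the landscape at fixed $\gamma$, and we make no claim about how quickly a training algorithm crosses a barrier. The constant $c$ in Theorem 2 comes from compactness and is not explicit. Theorem 4 is only an upper bound.

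## References

Anonymous. On the regularization balance in autoencoder-based generative models. Manuscript submitted to ICML, n.d.

Brea, J., Şimşek, B., Illing, B., and Gerstner, W. Weight-space symmetry in deep networks gives rise to permutation saddles, connected by equal-loss valleys across the loss landscape. arXiv preprint, 2019.

Dai, B. and Wipf, D. Diagnosing and enhancing VAE models. *ICLR*, 2019.

Dai, B., Wang, Y., Aston, J., Hua, G., and Wipf, D. Connections with robust PCA and the role of emergent sparsity in variational autoencoder models. *JMLR*, 2018.

Draxler, F., Veschgini, K., Salmhofer, M., and Hamprecht, F. Essentially no barriers in neural network energy landscape. *ICML*, 2018.

Esmaeili, B., Walters, R., Zimmermann, H., and van de Meent, J.-W. Topological obstructions and how to avoid them. *NeurIPS*, 2023.

Garipov, T., Izmailov, P., Podoprikhin, D., Vetrov, D., and Wilson, A. Loss surfaces, mode connectivity, and fast ensembling of DNNs. *NeurIPS*, 2018.

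Kingma, D. and Welling, M. Auto-encoding variational Bayes. *ICLR*, 2014.

Kuditipudi, R., et al. Explaining landscape connectivity of low-cost solutions for multilayer nets. *NeurIPS*, 2019.

Lapidoth, A. and Moser, S. Capacity bounds via duality with applications to multiple-antenna systems on flat-fading channels. *IEEE Transactions on Information Theory*, 2003.

Lu, Y., Zhu, X., He, T., and Wipf, D. Sparse autoencoders, again? *ICML*, 2025.

Lucas, J., Tucker, G., Grosse, R., and Norouzi, M. Don't blame the ELBO! A linear VAE perspective on posterior collapse. *NeurIPS*, 2019.

Rezende, D., Mohamed, S., and Wierstra, D. Stochastic backpropagation and approximate inference in deep generative models. *ICML*, 2014.

Şimşek, B., et al. Geometry of the loss landscape in overparameterized neural networks: Symmetries and invariances. *ICML*, 2021.

Tipping, M. and Bishop, C. Probabilistic principal component analysis. *Journal of the Royal Statistical Society B*, 1999.

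Wang, Z. and Ziyin, L. Posterior collapse of a linear latent variable model. *NeurIPS*, 2022.

Zheng, Y., He, T., Qiu, Y., and Wipf, D. Learning manifold dimensions with conditional variational autoencoders. *NeurIPS*, 2022.

# Supplementary Material

Throughout, $s_{(1)}\le\dots\le s_{(\kappa)}$ are the sorted entries of $s$. In Sections B–D, the positive constants $c$ and $C$ may change from line to line and never depend on $\gamma$.

## A. Proof of Theorem 1

**Reduction.** Append zero coordinates to the data so that $d>\kappa$. This can only lower barriers, and the paths constructed below do not use the added coordinates.

For fixed $W_x$ and $s$, minimizing over the remaining parameters is a ridge regression. It gives $b_x=0$ and $g(x)=(\gamma I+W_x^\top W_x)^{-1}W_x^\top x$, which is continuous in $W_x$. With $W=W_x/\sqrt\gamma$, the barriers are therefore those of

$$F(W,s)=\mathrm{tr}\big[\tfrac1\gamma\Sigma(I+WW^\top)^{-1}\big]+\mathrm{tr}\big[\mathrm{diag}(s^2)(I+W^\top W)\big]-2\sum_j\log s_j .$$

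We need a refinement of the classical trace rearrangement inequality.

**Lemma 1** *Let $H$ be symmetric with eigenvalues $h_1\ge\dots\ge h_n$, and let $T=\mathrm{diag}(t_1,\dots,t_n)$ with $t_1\le\dots\le t_n$. Then $\mathrm{tr}(TH)\ge\sum_lt_lh_l$. If $i<n$ and $\mathrm{span}(e_1,\dots,e_i)$ contains a unit vector orthogonal to the first $i$ eigenvectors of $H$, the inequality also holds with $t_i$ and $t_{i+1}$ exchanged on the right.*

*Proof.* Summation by parts gives

$$\mathrm{tr}(TH)=t_n\,\mathrm{tr}H-\sum_{l<n}(t_{l+1}-t_l)\sum_{j\le l}H_{jj}.$$

By Ky Fan's maximum principle, the trace of $H$ on any $l$-dimensional subspace is at most $h_1+\dots+h_l$. This proves the first claim.

In the second case, the given vector has Rayleigh quotient at most $h_{i+1}$. Hence $\sum_{j\le i}H_{jj}\le h_1+\dots+h_{i-1}+h_{i+1}$. The bound improves by $(t_{i+1}-t_i)(h_i-h_{i+1})$, which is exactly the effect of the exchange. ∎

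Let $m_1\ge\dots\ge m_d\ge1$ be the eigenvalues of $I+WW^\top$. The first $\kappa$ are those of $I+W^\top W$, and the rest equal $1$. Apply Lemma 1, in suitably ordered bases, to the pairs $(-\Sigma/\gamma,\,-(I+WW^\top)^{-1})$ and $(\mathrm{diag}(s^2),\,I+W^\top W)$. We obtain

$$F\ \ge\ \sum_{l\le d}\frac{\alpha_l^2}{m_l}+\sum_{l\le\kappa}\big(s_{(l)}^2m_l-2\log s_{(l)}\big)\ \ge\ \sum_{l\le\kappa}c_l(s_{(l)})+\sum_{l>\kappa}\alpha_l^2 .\tag{6}$$

The minimum defining $c_l(s)$ occurs at $m=\max(1,\alpha_l/s)$, and $c_l'(s)=2\max(\alpha_l,s)-2/s$. Thus $c_l$ is strictly convex, with minimizer $s_l^*=\min(1,1/\alpha_l)$.

Each $A_P$ attains the resulting lower bound $F^*=\sum_{l\le\kappa}c_l^*+\sum_{l>\kappa}\alpha_l^2$. Conversely, $F=F^*$ forces $s_{(l)}=s_l^*$, $m_l=\max(1,\alpha_l^2)$, and equality in both Ky Fan bounds for every $l\le r$. The relevant eigenvalue gaps are strict, so this determines the singular vectors up to a pattern. Hence the $A_P$ are all the global minima.

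**Lower bound.** Fix $i\le r$, first with $i<\kappa$. Let $U_i=[u_1,\dots,u_i]$. Let $W^{[i]}$ be the best rank-$i$ approximation of $W$, and let $\Pi_i$ project onto the $i$ coordinates with the smallest $s_j$. Call $(W,s)$ *regular* if

$$s_{(i)}<s_{(i+1)},\qquad m_i>m_{i+1},\qquad \mathrm{rank}\big(U_i^\top W^{[i]}\Pi_i\big)=i .$$

On the regular set, the normalized wedge product of the rows of $U_i^\top W^{[i]}\Pi_i$ is continuous. It takes finitely many values, since only $i$ columns are nonzero. At $A_P$ it equals $\omega_i(P)$. So if $\omega_i(P)\ne\omega_i(P')$, every path from $A_P$ to $A_{P'}$ contains an irregular point.

At such a point, we claim that the middle expression in (6) remains a lower bound after exchanging either $s_{(i)}$ with $s_{(i+1)}$, or $\alpha_i$ with $\alpha_{i+1}$. If one of the two strict inequalities fails, the first exchange leaves that expression unchanged.

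Otherwise, let $Q$ and $R$ contain the top $i$ left and right singular vectors of $W$. The top $i$ singular values are positive, so either $U_i^\top Q$ or $R^\top\Pi_i$ has rank below $i$. The second part of Lemma 1 then applies to the first or the second trace, respectively. This proves the claim.

Minimizing over the $m_l$ gives, in every case,

$$F-F^*\ge c_i(s_{(i+1)})+c_{i+1}(s_{(i)})-c_i^*-c_{i+1}^* .$$

The convex function $(y,y')\mapsto c_i(y)+c_{i+1}(y')$ has its minimum in $\{y<y'\}$. Its minimum over $\{y\ge y'\}$ therefore lies on the diagonal, and $F-F^*\ge\beta_i$.

If $i=r=\kappa$, take $\Pi_i=I$ and drop the condition on $s$. At an irregular point, either $m_r=m_{r+1}=1$ or $U^\top Q$ is singular. In both cases we may exchange $\alpha_r$ and $\alpha_{r+1}$ in (6). Since $c_r^*=2+2\log\alpha_r$ and $c_{r+1}^*=\alpha_{r+1}^2+1$, we get

$$F-F^*\ge\alpha_r^2-1-2\log\alpha_r=\beta_r .$$

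**Upper bound.** For each $i\le r$ we construct a move of height $\beta_i$.

Suppose $i<\kappa$. Let $j$ be the coordinate of $p_i$. Let $k$ be the coordinate of $p_{i+1}$ if $i<r$, and any unused coordinate if $i=r$. Let $\bar s$ minimize $c_i+c_{i+1}$.

1. Move $(s_j,s_k)$ linearly from $(s_i^*,s_{i+1}^*)$ to $(\bar s,\bar s)$. Keep the corresponding columns of $W$ along $u_i$ and $u_{i+1}$, with squared lengths $m-1$ for the minimizing values of $m$. Then $F-F^*=c_i(s_j)+c_{i+1}(s_k)-c_i^*-c_{i+1}^*$, which is at most $\beta_i$ by convexity.
2. Rotate the two columns into each other through a quarter turn, in either direction. Since $s_j=s_k$, the energy is constant.
3. Reverse step 1 with the roles of $j$ and $k$ exchanged.

For $i<r$, this replaces $(p_i,p_{i+1})$ by $\pm(p_{i+1},-p_i)$. For $i=r$, it replaces $p_r$ by $\pm e_k$.

If $i=r=\kappa$, scale the column carrying $u_r$ through zero to its negative, keeping its variance optimal. Its contribution to $F$ is $\alpha_r^2/m+1+\log m$ with $m\in[1,\alpha_r^2]$. This is largest at $m=1$, so $p_r$ changes sign at height $\beta_r$.

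Now let $h$ be the maximum in the theorem. Divide the rows into blocks by cutting after each $i$ with $\beta_i>h$. At every cut, $\omega_i(P)=\omega_i(P')$. On a block that ends at a cut, the two patterns therefore differ by a signed permutation of determinant $1$. The adjacent quarter turns generate all such matrices, because they induce every permutation and their squares flip adjacent pairs of signs.

If the last block does not end at a cut, the move for $i=r$ is also available. It supplies a single sign change, and it transfers a row to any unused coordinate. Hence moves of height at most $h$ turn $P$ into $P'$. ∎

For (3), note that $\bar s<1<\alpha_{i+1}$, so $\bar s$ minimizes $2(\alpha_i+\alpha_{i+1})s-4\log s$. For (4), it minimizes $2\alpha_rs+s^2-4\log s$, which gives $\bar s=2/\alpha_r+O(\alpha_r^{-3})$.

## B. Proof of Theorem 2

The first lemma shows that reducing the noise in an $(r+1)$-st coordinate cannot be paid for by savings in the others. Its proof uses an auxiliary prior, as in duality bounds for channel capacity (Lapidoth & Moser, 2003). Write $\log_+=\max(\log,0)$.

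**Lemma 2** *Every $M\in\mathcal F_L$ satisfies*

$$\mathcal L(M)\ge(d-r)\log\gamma-C+\mathbb E\Big[\frac{D(\xi)}{2\gamma}+\log_+\frac1{s_{(r+1)}(\xi)}\Big],$$

*where the last logarithm is omitted if $\kappa=r$.*

*Proof.* Define

$$\delta(z)=\min\Big\{1,\ \min_{|T|=r+1}\mathrm{dist}\big(z_T,g_T(K)\big)\Big\},\qquad \nu(z)=e^{-\|z-g(0)\|^2}\delta(z)^{-1/2},$$

with $\delta=1$ if $\kappa=r$. For $t\le1$, the set $K$ is covered by $Ct^{-r}$ balls of radius $t$. The $t$-neighborhood of $g_T(K)$ in $\mathbb R^{r+1}$ therefore has volume at most $Ct$, and so $\int\nu\le C$.

Given $y\in\mathbb R^d$, let $\xi_0\in K$ minimize $\|\psi(\xi_0)-y\|$. For $\xi\in K$,

$$\|\psi(\xi)-y\|\ge\tfrac12\|\psi(\xi)-\psi(\xi_0)\|\ge c\|\xi-\xi_0\|.$$

Hence $h(\xi,z)=\nu(z)\exp(-\|\psi(\xi)-f(z)\|^2/4\gamma)$ has integral at most $C\gamma^{r/2}$ over $K\times\mathbb R^\kappa$.

Let $\pi$ be the joint density of $(\xi,z)$. Jensen's inequality gives $\mathbb E\log(\pi/h)\ge-\log\int h$. The density of $\xi$ is bounded, and $\mathbb E\|z-g(0)\|^2\le C$. Multiplying by $2$ therefore gives

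$$\mathbb E\Big[\frac D{2\gamma}-\sum_j\log s_j^2+\log\delta(z)\Big]\ge-r\log\gamma-C .$$

Taking $T$ to be the $r+1$ coordinates of smallest variance shows that $\mathbb E[\delta(z)\mid\xi]\le\min\{1,\sqrt{r+1}\,s_{(r+1)}\}$. Thus $\mathbb E[\log\delta(z)\mid\xi]\le C-\log_+(1/s_{(r+1)})$. Substituting into (1) proves the lemma. ∎

The second lemma shows that an exact Lipschitz autoencoder cannot switch its set of $r$ coordinates from one part of $K$ to another. For Lipschitz $g,f$ and $|S|=r$, define the closed set

$$E_S=\{\xi\in K:\ f(z)=\psi(\xi)\text{ whenever }z_S=g_S(\xi)\}.$$

**Lemma 3** *If the sets $E_S$ cover $K$, then $E_S=K$ for exactly one $S$.*

*Proof.* Let $\xi\in E_S$ and $\xi'\in E_T$. There are points $z,z'$ with $z_S=g_S(\xi)$ and $z'_T=g_T(\xi')$ that agree outside $S\cap T$. They decode to $\psi(\xi)$ and $\psi(\xi')$, so

$$\|\xi-\xi'\|\le C\,\|g_{S\cap T}(\xi)-g_{S\cap T}(\xi')\|.\tag{7}$$

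If $r=1$ and two of the sets were nonempty, (7) would force all nonempty sets to be the same single point. This is impossible, so assume $r\ge2$.

We show that the overlaps have zero $(r-1)$-dimensional Hausdorff measure $\mathcal H^{r-1}$. Fix a family $\mathcal S$ of at least two index sets. Let $Z$ be the set of points that lie in $E_S$ for exactly those $S$ in $\mathcal S$.

For each $S\in\mathcal S$, choose $T\in\mathcal S\setminus\{S\}$. Let $G_S:K\to\mathbb R^{r-1}$ consist of $r-1$ coordinates of $g$, including those in $S\cap T$. By (7),

$$\|\xi'-\zeta\|\le C\|G_S(\xi')-G_S(\zeta)\|\qquad(\xi'\in E_S,\ \zeta\in Z).\tag{8}$$

In particular, each $G_S$ is bi-Lipschitz on $Z$.

Suppose $\mathcal H^{r-1}(Z)>0$. By the Lebesgue density theorem, there is $\xi\in Z$ such that $G_S(\xi)$ is a density point of $G_S(Z)$ for every $S\in\mathcal S$. The sets indexed outside $\mathcal S$ are closed and miss $\xi$, so every nearby $\xi'\in K$ lies in some $E_S$ with $S\in\mathcal S$. Then (8) gives

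$$\mathrm{dist}(\xi',Z)\le C\,\mathrm{dist}\big(G_S(\xi'),G_S(Z)\big)=o(\|\xi'-\xi\|).$$

Let $V_t$ be the ball of radius $t$ about $\xi$, and fix $\eta\in(0,1)$. For small $t$, the set $K\cap V_t$ lies within $\eta t$ of $Z\cap V_{2t}$. Since $G_S$ is bi-Lipschitz on $Z$, the latter set is covered by $C\eta^{1-r}$ balls of radius $\eta t$. Using convexity of $K$ for the first inequality,

$$ct^r\le\mathrm{vol}(K\cap V_t)\le C\eta t^r .$$

This is false for small $\eta$. Hence the closed set $N=\bigcup_{S\ne T}(E_S\cap E_T)$ has $\mathcal H^{r-1}(N)=0$.

It follows that $\mathrm{int}K\setminus N$ is dense in $K$. It is also connected. Given two of its points, the projection of $N$ along the direction joining them is null, so an arbitrarily close parallel segment avoids $N$.

The $E_S$ partition this connected set into finitely many relatively closed pieces. One of them contains all of it, and therefore equals $K$. Uniqueness holds because $N\ne K$. ∎

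Normalize a model by replacing $(g,f)$ with $(g-g(0),\,f(\cdot+g(0)))$. This leaves $D$ and $s$ unchanged and preserves continuity of paths. On normalized $L$-Lipschitz pairs, use the metric

$$\sup_\xi\|g-\tilde g\|+\sup_z\frac{\|f(z)-\tilde f(z)\|}{1+\|z\|^2}.$$

It describes locally uniform convergence and is invariant under signed permutations. Let $\mathcal M_S$ be the set of pairs with $E_S=K$, and let $\mathcal M=\bigcup_S\mathcal M_S$.

**Lemma 4** *Let $\gamma_n\to0$, and let $M_n\in\mathcal F_L$ have energy at most $(d-r)\log\gamma_n+o(b(\gamma_n))$. Then a subsequence of the normalized pairs converges to a point of $\mathcal M$.*

*Proof.* Lemma 2 gives $\mathbb ED_n\to0$. Since $s_{n,j}\le L$, this also bounds $f_n(0)$. By Arzelà–Ascoli we may assume $(g_n,f_n)\to(g,f)$. Fix $\xi\in K$. By Lemma 3, it suffices to show that $\xi$ lies in some $E_S$.

Suppose $\kappa=r$. The law of $\xi$ has full support in $K$, so there are $\xi_n\to\xi$ with $D_n(\xi_n)\to0$. Along a subsequence $s_n(\xi_n)\to\sigma$, and then $\mathbb E\|\psi(\xi)-f(g(\xi)+\sigma\odot\varepsilon)\|^2=0$. Continuity gives $f(g(\xi))=\psi(\xi)$, as required.

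Suppose $\kappa>r$, and put $\rho_n=(\log(1/\gamma_n))^{-1/4}$. By Lemma 2 and Markov's inequality, the event

$$D_n\le\sqrt{\gamma_n},\qquad s_{n,(r+1)}\ge\rho_n$$

has probability tending to $1$. Choose $\xi_n\to\xi$ in these events. Along a subsequence, $S_0=\{j:s_{n,j}(\xi_n)<\rho_n\}$ is constant, and $|S_0|\le r$.

Assume that some $z^*$ has $z^*_{S_0}=g_{S_0}(\xi)$ but $f(z^*)\ne\psi(\xi)$. Then there is $\eta>0$ such that, for large $n$, we have $\|f_n(z)-\psi(\xi_n)\|\ge\eta$ throughout the cube $z^*+[-\eta,\eta]^\kappa$.

Under the posterior at $\xi_n$, each coordinate in $S_0$ falls in its interval with probability tending to $1$. Every other coordinate has standard deviation in $[\rho_n,L]$, and falls in its interval with probability at least $c\exp(-C/\rho_n^2)$. By independence,

$$D_n(\xi_n)\ge c\exp\big(-C\sqrt{\log(1/\gamma_n)}\big).$$

This contradicts $D_n(\xi_n)\le\sqrt{\gamma_n}$. Hence $\xi\in E_S$ for any $r$-element set $S\supseteq S_0$. ∎

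**Construction of the labels.** The sets $\mathcal M_S$ are compact by Arzelà–Ascoli, and disjoint by Lemma 3. On $\mathcal M_S$, inequality (7) with $T=S$ shows that $g_S$ is bi-Lipschitz. Its Brouwer degree at $0$, on a fixed small ball about the origin, is therefore $\pm1$ and locally constant. Assign the label $\deg(g_S)\,e_S$.

This divides $\mathcal M$ into finitely many compact pieces, at mutual distance at least $3\eta$ for some $\eta>0$. There are $c,\gamma_0>0$ such that every model satisfying (5) with $\gamma<\gamma_0$ lies within $\eta$ of $\mathcal M$. Otherwise, taking $c=\gamma_0=1/n$ would give a sequence contradicting Lemma 4.

Give each such model the label of the nearest piece. The neighborhoods of the pieces are separated, which proves property 1. Invariance of the metric proves property 2. The pair $(g,f)$ of $M_P$ lies in $\mathcal M_S$, where $S$ is the set of coordinates used by $P$. Its degree is $\det P_{\cdot,S}$, which proves property 3. ∎

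## C. Proof of Theorem 3

If $\omega_r(P)=\omega_r(P')$, the models differ by an element of $SO(r)$ acting on the active coordinates. These coordinates have equal variances, so rotating them leaves the energy constant.

Otherwise, Theorem 2 gives the lower bound. If $\kappa=r$, the straight segment between the models has bounded $D$, and hence height $O(1/\gamma)$.

Let $\kappa>r$. Any two patterns are related by a sequence of transfers of one row to an unused coordinate, with either sign. After permuting and reflecting latent coordinates, it suffices to transfer row $i$ from $e_1$ to $e_2$. We change only these two encoder coordinates and the $i$-th input to $\psi$, which we call $y(z)$. Initially $y(z)=z_1$. Since $\psi$ is Lipschitz, $D=O(\gamma)$ whenever $\mathbb E_\varepsilon(y(z)-\xi_i)^2=O(\gamma)$.

Put $\rho=(2\log(1/\gamma))^{-1/2}$. For $t\in\mathbb R$, define

$$h_1=\min\{1,(t-\xi_i)_+\},\qquad h_2=\min\{1,(\xi_i-t)_+\},$$

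$$g_j=\xi_i-h_j,\qquad s_j=\max\{\sqrt\gamma,\rho h_j\}\quad(j=1,2),\qquad y(z)=z_1+(z_2-z_1)_+ .\tag{9}$$

Thus $y(z)=\max(z_1,z_2)$. At every $\xi$, one of the $h_j$ vanishes. By symmetry, suppose $h_1=0$. Then

$$|y(z)-\xi_i|\le\sqrt\gamma\,|\varepsilon_1|+(s_2\varepsilon_2-h_2)_+ .$$

If $s_2=\sqrt\gamma$, the last term has second moment at most $\gamma$. If $s_2=\rho h_2$, its second moment is at most

$$\mathbb E(\varepsilon_2-1/\rho)_+^2\le e^{-1/(2\rho^2)}=\gamma .$$

So $D=O(\gamma)$. Moreover,

$$-\log s_1^2-\log s_2^2\le\log(1/\gamma)+\log(1/\rho^2)-2\log\min\{1,|\xi_i-t|\}.$$

The last term has bounded expectation, uniformly in $t$, because $\xi_i$ has a bounded density. Every model in (9) therefore has energy at most

$$(d-r)\log\gamma+\log\log(1/\gamma)+O(1).\tag{10}$$

Let $T=1+\max_K|\xi_i|$. The full path has four stages.

1. Keeping $y(z)=z_1$, move $(g_2,s_2)$ linearly from $(0,1)$ to $(\xi_i-1,\rho)$. The distortion is unchanged.
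2. Move $y$ linearly to $\max(z_1,z_2)$. This reaches (9) at $t=-T$, and the mean squared error of $y$ stays $O(\gamma)$ by convexity.
3. Increase $t$ from $-T$ to $T$.
4. Reverse the first two stages with the coordinates exchanged.

The bound (10) holds throughout. All Lipschitz constants are bounded in terms of $\psi$, all $s_j$ are at most $1$, and $y$ is always an affine function plus one ReLU unit. ∎

## D. Proof of Theorem 4

Any two patterns are joined by a chain in which consecutive patterns share a row. If $\kappa>r\ge2$, use transfers to unused coordinates. If $\kappa=r\ge3$, use transpositions and sign changes. We may therefore assume that the two models, $(g,s,f)$ and $(g',s',f')$, use latent coordinate $1$ in the same way.

For both reference models and affine minima, $g_1=g_1'$ is then bounded and has a bounded density, and $s_1=s_1'=O(\sqrt\gamma)$. The two models differ by a signed permutation, so their integrands in (1) agree at every $\xi$.

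Let $\Delta=C_0\sqrt{\gamma\log(1/\gamma)}$ and $\theta(y)=\min\{1,(y+\frac12)_+\}$. Define the gates

$$a(\xi)=\theta\Big(\frac{g_1(\xi)-t}{\gamma^2}\Big),\qquad \tilde a(z)=\theta\Big(\frac{z_1-t}{\Delta}\Big),$$

and the models

$$g_t=a(g+\Delta e_1)+(1-a)(g'-\Delta e_1),\qquad s_t=as+(1-a)s',$$

$$f_t(z)=\tilde a(z)f(z-\Delta e_1)+(1-\tilde a(z))f'(z+\Delta e_1).$$

Suppose $a(\xi)\in\{0,1\}$. Then $\tilde a(z)=a(\xi)$ unless $|s_1\varepsilon_1|>\Delta/2$. For large $C_0$, this exception has probability $O(\gamma^4)$. The reconstruction error has bounded fourth moment, so by Cauchy–Schwarz the exception adds $O(\gamma^2)$ to $D$ and $O(\gamma)$ to the energy. The shift adds $O(\Delta)$ to $\|g\|^2$.

The set where $0<a<1$ has probability $O(\gamma^2)$, and the integrand changes there by $O(1/\gamma)$. The total increase in energy is therefore $O(\Delta)$, uniformly in $t$.

Sweep $t$ from $-T$ to $T$, where $T=1+\max_K|g_1|$. At $t=-T$ we have $a\equiv1$. Interpolate $\tilde a$ linearly to the constant $1$, which obeys the same estimate, and then reduce the shift to zero. This reaches $(g,s,f)$. The same procedure at $t=T$, where $a\equiv0$, reaches $(g',s',f')$. The whole path has height $O(\Delta)$. ∎
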